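\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gap}{\Delta_{\rm pol}}
\newcommand{\SD}{\Pi_{\rm SD}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}[1]{\lVert #1\rVert_{\rm sp}}
\newcommand{\fix}{\operatorname{Fix}}

\title{\bfseries A Short Proof of the $O(1/n)$ Convergence Rate\\ for RVI $Q$-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

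\begin{document}

\maketitle

\begin{abstract}
Kar, Chandak, Singh and Bhatnagar proved that synchronous relative value iteration (RVI) $Q$-learning on a finite weakly communicating Markov decision process has mean-squared Bellman residual and expected policy suboptimality of order $n^{-a}$ under suitable stepsizes of order $n^{-a}$, $0<a\leq1$. We give a short proof of their theorem, with the same hypotheses, the same instance parameters and smaller numerical constants. A vanishing-discount argument bounds the distance to the solution set by the residual. A maximum principle shows that the residual decays along the mean differential equation. Together they give a Lyapunov function, and the theorem follows from a one-step drift inequality. The proof needs no rate theorem for Krasnosel'ski\u{\i}--Mann iterations, no division of time into blocks, and no construction of super-solutions.
\end{abstract}

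\section{Introduction}
\label{sec:intro}

In average-reward reinforcement learning, the Bellman operator of a Markov decision process (MDP) is non-expansive but need not contract. If the MDP is only weakly communicating, the optimality equation can have solutions that differ by more than a constant. There is then no single target against which to measure the error of an algorithm such as RVI $Q$-learning~\cite{abb}.

Kar, Chandak, Singh and Bhatnagar~\cite[Theorem 1]{kcsb} nevertheless obtained an $O(1/n)$ rate for the synchronous version of this algorithm. They showed that the centered Bellman operator is \emph{linearly regular}: the distance from any point to the fixed-point set is at most an explicit constant $K$ times the residual at that point. To find a nearby fixed point, they construct a minimal super-solution, study the graph of its active actions, and run a second monotone iteration from it. To obtain the rate, they divide time into blocks and compare each block with a restarted noiseless iteration. That iteration is controlled by the theorem of Cominetti, Soto and Vaisman~\cite{csv} on Krasnosel'ski\u{\i}--Mann (KM) iterations in normed spaces, itself a substantial result.

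\paragraph{Contributions.} We reprove their theorem in full (Theorem~\ref{thm:main}), with three simplifications.
\begin{enumerate}[(i)]
    \item One differential inequality replaces the theorem of~\cite{csv} (Lemma~\ref{lem:decay}).
    \item One discounted equation replaces the super-solution, the graph argument and both monotone iterations (Proposition~\ref{prop:regular}).
    \item One scalar recursion, valid at every step, replaces the block analysis (Section~\ref{subsec:rates}).
\end{enumerate}
Beyond elementary analysis and probability, we quote only two textbook facts: the solvability of the optimality equation, and the smoothness of the squared $\ell^m$ norm for $m\geq2$.

\paragraph{Overview of the argument.} For (i), we follow the mean differential equation of the algorithm. Let $u$ be the difference between the trajectory and a fixed point lying below it, so that $\dot u$ is the residual. Because the Bellman operator is convex and monotone, the largest coordinate of $u^2+t\dot u^2$ cannot increase. Hence the residual decays like $t^{-1/2}$, and linear regularity makes the distance to the solution set halve in time $16K^2$.

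For (ii), we solve a discounted optimality equation centered at the given state values. When the residual is below the policy gap, the greedy policies of the given values and of the discounted solution are both optimal. Stopping these two chains bounds the displacement from below and from above, uniformly in the discount factor.

For (iii), we take the supremum of an exponentially weighted distance along the trajectory. This is a Lipschitz function that decreases at every small noiseless step. We evaluate it at the iterate minus a running average of the noise, and add a penalty for that average.

\paragraph{Related work.} The theorem, its parameters and the use of linear regularity are due to~\cite{kcsb}. We also keep from that paper the case distinction at the policy gap, the stopping argument of Lemma~\ref{lem:span}, and the passage from squared residual to policy loss. All of these are proved below. Zurek and Chen~\cite{zc} independently established linear regularity, under the name Bellman sharpness, with a different constant. They use the Schweitzer--Federgruen description of the solution set, and they apply~\cite{csv} to deduce geometric convergence of relaxed value iteration. Slower rates for RVI $Q$-learning that do not involve the policy gap are given in~\cite{kcsb2}.

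The techniques we combine are known. The mean differential equation appears in~\cite{abb}. Square-root decay of the residual holds for all non-expansive maps with a fixed point~\cite{bb,csv}; see~\cite{bcp} for continuous time. Our proof for the Bellman operator adapts Bernstein's auxiliary-function method for derivative estimates; see~\cite{cdv} for its use with convex nonlocal equations. Vanishing-discount arguments are classical~\cite{blackwell}, as is the supremum construction of a Lyapunov function~\cite{yoshizawa}. Lyapunov functions of exponentially stable systems are applied to stochastic approximation in~\cite{vidyasagar,nm}. We subtract the averaged noise as in~\cite{bc,chandak,kcsb}. Our penalty is modeled on the generalized Moreau envelope of~\cite{cmss}, from which we also take the choice of a smooth norm.

\paragraph{Organization.} The model and the theorem are in Section~\ref{sec:setup}. Section~\ref{sec:flow} builds the Lyapunov function from linear regularity. Section~\ref{sec:proofs} proves linear regularity, bounds the noise and derives the rates. Section~\ref{sec:conclusion} comments on the scope of the argument.

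\section{Setup and Main Results}
\label{sec:setup}

\subsection{Average-Reward MDPs}

\paragraph{Notation.} We write $\max x$ and $\min x$ for the extreme entries of a vector $x$, $\norm{x}$ for its sup-norm, and $\spn{x}:=\max x-\min x$. Inequalities and squares of vectors are coordinatewise. A scalar in a vector expression stands for a constant vector.

Consider an MDP with finite state and action sets $\cS$ and $\cA$, transition probabilities $p(s,a,s')$ and rewards $r(s,a,s')\in[0,1]$. A stationary policy $\pi$ started at $s$ generates states $S_k$ and actions $A_k$, and has average reward
\[
    J(\pi,s):=\liminf_{n\to\infty}\frac1n\,\bE_s^\pi\sum_{k=0}^{n-1}r(S_k,A_k,S_{k+1}).
\]
Let $\SD$ denote the finite set of stationary deterministic policies.

\begin{assumption}[Weakly communicating]\label{assum:wc}
    There is a set $\cS_{\rm c}\subseteq\cS$, closed under all actions, in which each state can be reached from each other state under some policy in $\SD$. The states outside $\cS_{\rm c}$ are transient under all stationary policies.
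\end{assumption}

We use the following standard consequence~\cite[Chapters 8 and 9]{puterman}. The value $J^\star:=\sup_\pi J(\pi,s)\in[0,1]$ does not depend on $s$, and some $\pi\in\SD$ is \emph{optimal}, meaning that $J(\pi,s)=J^\star$ for all $s$. Moreover, the centered Bellman operator
\[
    (\bar HQ)(s,a):=\sum_{s'}p(s,a,s')\bigl(r(s,a,s')+V_Q(s')\bigr)-J^\star,\qquad V_Q(s):=\max_aQ(s,a),
\]
has a non-empty set of fixed points $\fix(\bar H)\subseteq\bR^{\cS\times\cA}$. Denote the residual and the distance to this set by
\[
    R(Q):=\bar HQ-Q,\qquad \cE(Q):=\min_{q\in\fix(\bar H)}\norm{Q-q}.
\]

\paragraph{MDP parameters.} The parameters are those of~\cite{kcsb}. With $\tau_U:=\inf\{k\geq0:S_k\in U\}$, put
\begin{align*}
    D&:=\max\Bigl\{\max_{s\neq s'\in\cS_{\rm c}}\ \min_{\pi\in\SD}\bE_s^\pi[\tau_{\{s'\}}],\ \max_{\pi\in\SD}\ \max_{s\notin\cS_{\rm c}}\bE_s^\pi[\tau_{\cS_{\rm c}}]\Bigr\},\\
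    \gap&:=\min\Bigl\{\max_s\bigl(J^\star-J(\pi,s)\bigr):\ \pi\in\SD\text{ not optimal}\Bigr\},\\
    \cT&:=\max\bigl\{\bE_s^\pi[\tau_U]:\ \pi\in\SD\text{ optimal},\ s\in\cS,\ U\subseteq\cS,\ \mathbb P_s^\pi(\tau_U<\infty)=1\bigr\},\\
    K&:=\max\bigl\{1+\cT,\ (1+3D)(1+1/\gap)\bigr\}.
\end{align*}
An empty maximum is $0$, and $\gap:=1$ if all policies in $\SD$ are optimal. In a finite Markov chain, a set accessible from every state is hit almost surely, and an almost surely finite hitting time has finite mean. Hence $\cT$ and $D$ are finite; for the first term of $D$, choose actions along shortest paths to $s'$.

\subsection{Synchronous RVI \texorpdfstring{$Q$}{Q}-Learning}

Fix $Q_0\in\bR^{\cS\times\cA}$ and any normalization function $f:\bR^{\cS\times\cA}\to\bR$. Given mutually independent samples $Y^n_{s,a}\sim p(s,a,\cdot)$, the algorithm computes, for $n\geq1$ and all $(s,a)$,
\begin{equation}
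    Q_n(s,a)=(1-\alpha_n)Q_{n-1}(s,a)+\alpha_n\bigl(r(s,a,Y^n_{s,a})+V_{Q_{n-1}}(Y^n_{s,a})-f(Q_{n-1})\bigr).
    \label{eq:update}
\end{equation}
In terms of the RVI map $HQ:=\bar HQ+J^\star-f(Q)$, this reads
\begin{equation}
    Q_n=(1-\alpha_n)Q_{n-1}+\alpha_n(HQ_{n-1}+M_n),\qquad \bE[M_n\mid\cF_{n-1}]=0,
    \label{eq:sa}
\end{equation}
where $M_n$ is the sampling error and $\cF_n$ is generated by the samples up to time $n$. Each $\cF_n$ is finite, so all expectations below are finite.

Let $\pi_Q\in\SD$ be greedy for $Q$, with ties broken by a fixed rule. The loss after $n$ steps is $\Delta_n:=\max_s(J^\star-J(\pi_{Q_n},s))$.

\subsection{Convergence Rates and Sample Complexity}

Set $C_1:=2^8e(1+3D)^2(2^6K^2+1)^2\log(2|\cS||\cA|)$.

\begin{theorem}\label{thm:main}
    Suppose that Assumption~\ref{assum:wc} holds and $|\cS||\cA|\geq2$. Run \eqref{eq:update} with $\alpha_n=c(n+K_0)^{-a}$, where $0<a\leq1$, $c>0$ and $K_0\geq1$ is an integer with
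    \begin{equation}
        cK_0^{1-a}\geq2^8K^2,\qquad \alpha_1\leq\frac{1}{\max\{2,2^6C_1\}}.
        \label{eq:steps}
    \end{equation}
    Then, for all $n\geq0$,
    \begin{equation}
        \gap\,\bE[\Delta_n]\leq\bE\spn{Q_n-HQ_n}^2\leq96\,\cE(Q_0)^2\exp\Bigl(-\frac{1}{64K^2}\sum_{k=1}^n\alpha_k\Bigr)+\frac{2C_1c}{(n+K_0+1)^a}.
        \label{eq:main}
    \end{equation}
    Two special cases follow.
    \begin{enumerate}[(i)]
        \item For $a<1$, all sufficiently large $K_0$ satisfy \eqref{eq:steps}, and $\bE[\Delta_n]\leq Cn^{-a}$ for $n\geq1$, with $C$ determined by the MDP, $Q_0$, $a$, $c$ and $K_0$.
        \item For $a=1$ and $c=2^8K^2$,
        \[
            \bE[\Delta_n]\leq\frac{96\,\cE(Q_0)^2}{\gap}\Bigl(\frac{K_0+1}{n+K_0+1}\Bigr)^4+\frac{2C_1c}{\gap(n+K_0+1)}.
        \]
    \end{enumerate}
\end{theorem}

This contains~\cite[Theorem 1]{kcsb}. That theorem has $100$ and $45C_1$ in place of $96$ and $2C_1$, the decay rate $\log(4)/(2^7K^2+\frac12)<1/(64K^2)$, and an exponent below $2\log4<4$ in (ii).

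\begin{corollary}[Sample complexity]\label{cor:sample}
    In case (ii), $\bE[\Delta_n]\leq\epsilon$ as soon as
    \[
        n\geq\frac{96(K_0+1)\cE(Q_0)^2+2C_1c}{\gap\,\epsilon}.
    \]
    Both $C_1c$ and the least admissible $K_0$ are $O(K^6(1+D)^2\log(2|\cS||\cA|))$, and $\cE(Q_0)\leq\frac12(\spn{Q_0}+1+3D)$.
\end{corollary}

\section{A Lyapunov Function for the Bellman Flow}
\label{sec:flow}

\subsection{Setup}

For $x\in\bR^{\cS\times\cA}$, define the stochastic matrix $\Gamma_x$ by $(\Gamma_xy)(s,a):=\sum_{s'}p(s,a,s')\,y(s',\pi_x(s'))$. Since $V_y(s')\geq y(s',\pi_x(s'))$, with equality for $y=x$,
\begin{equation}
    \Gamma_y(x-y)\leq\bar Hx-\bar Hy\leq\Gamma_x(x-y)\qquad\text{for all }x,y.
    \label{eq:convex}
\end{equation}
In particular, $\bar H$ is monotone and non-expansive. So $R$ is $2$-Lipschitz, and
\begin{equation}
    \norm{R(x)}\leq2\cE(x).
    \label{eq:res}
\end{equation}
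Adding a constant to $x$ changes neither $R(x)$ nor $\cE(x)$.

Let $t\mapsto\phi_tx$ be the solution of $\dot x=R(x)$ started at $x$. Since $R$ is Lipschitz, the solution is unique and exists for all $t\geq0$. The maps $\phi_t$ form a semigroup, fix each point of $\fix(\bar H)$, and commute with adding constants.

\begin{lemma}[Maximum principle]\label{lem:max}
    If $y:[0,\infty)\to\bR^{\cS\times\cA}$ is locally Lipschitz and $\dot y+y\leq\max y$ for almost every $t$, then $\mu(t):=\max y(t)$ is non-increasing.
\end{lemma}

\begin{proof}
    The function $\mu$ is locally Lipschitz. At almost every $t>0$, both $\mu$ and $y$ are differentiable and the hypothesis holds. Choose $i$ with $y_i(t)=\mu(t)$. Then $\mu-y_i$ has a minimum at $t$, so $\dot\mu(t)=\dot y_i(t)\leq0$.
\end{proof}

By \eqref{eq:convex}, the lemma applies to $y=\phi_tx-\phi_tx'$ and gives $\max(\phi_tx-\phi_tx')\leq\max(x-x')$. Thus $\phi_t$ is monotone and non-expansive, and $\cE(\phi_tx)\leq\cE(x)$.

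\subsection{The Residual Bound}

\begin{lemma}\label{lem:decay}
    For all $x$ and $t>0$, $\norm{R(\phi_tx)}\leq2\cE(x)/\sqrt t$.
\end{lemma}

\begin{proof}
    Subtracting $\cE(x)$ from a fixed point nearest to $x$ gives $q\in\fix(\bar H)$ with $0\leq x-q\leq2\cE(x)$. Put
    \[
        u:=\phi_tx-q\geq0,\qquad g:=\dot u=R(\phi_tx),\qquad \Gamma:=\Gamma_{\phi_tx}.
    \]
    Both $u$ and $g$ are locally Lipschitz in $t$, and $u+g=\bar H\phi_tx-\bar Hq$. At any $t>0$ where $g$ is differentiable,
    \[
        0\leq u+g\leq\Gamma u,\qquad g+\dot g=\Gamma g.
    \]
    The first relation follows from \eqref{eq:convex}. For the second, hold $\Gamma$ fixed. By \eqref{eq:convex}, each coordinate of $t'\mapsto\bar H\phi_{t'}x-\Gamma\phi_{t'}x$ is minimized at $t'=t$, so its derivative vanishes there.

    Now let $\psi:=u^2+tg^2$. These relations and Jensen's inequality give, for almost every $t$,
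    \[
        \dot\psi+\psi=(u+g)^2+t(g+\dot g)^2-t\dot g^2\leq(\Gamma u)^2+t(\Gamma g)^2\leq\Gamma\psi\leq\max\psi.
    \]
    By Lemma~\ref{lem:max}, $t\norm{g(t)}^2\leq\max\psi(t)\leq\max\psi(0)\leq4\cE(x)^2$.
\end{proof}

\subsection{Decrease over One Step}

Define
\[
    \gamma:=\frac1{32K^2},\qquad W(x):=\sup_{t\geq0}4^{\gamma t}\cE(\phi_tx).
\]
Like $\cE$, the function $W$ is unchanged when a constant is added to its argument.

\begin{lemma}\label{lem:lyap}
    Suppose that $\cE(x)\leq K\norm{R(x)}$ for all $x$. Then $\cE\leq W\leq2\cE$, and for all $z,\xi\in\bR^{\cS\times\cA}$ and $0\leq\alpha\leq\gamma/15$,
    \[
        W\bigl((1-\alpha)z+\alpha\bar H(z+\xi)\bigr)\leq(1-\gamma\alpha)W(z)+2\alpha\norm{\xi}.
    \]
\end{lemma}

\begin{proof}
    Let $L:=16K^2$, so that $4^{\gamma L}=2$. The hypothesis and Lemma~\ref{lem:decay} give $\cE(\phi_Lx)\leq\cE(x)/2$ for every $x$. Replacing $t$ by $t+L$ therefore cannot increase $4^{\gamma t}\cE(\phi_tx)$, and the supremum may be taken over $[0,L]$. Hence $\cE\leq W\leq2\cE$, and $W$ is $2$-Lipschitz. The semigroup property gives $W(\phi_\alpha z)\leq4^{-\gamma\alpha}W(z)$.

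    By \eqref{eq:res}, the trajectory from $z$ has speed at most $2\cE(z)$, so $\norm{R(\phi_tz)-R(z)}\leq4t\cE(z)$. Integrating,
    \[
        \norm{\phi_\alpha z-z-\alpha R(z)}\leq2\alpha^2\cE(z)\leq2\alpha^2W(z).
    \]
    The point $z^+:=(1-\alpha)z+\alpha\bar H(z+\xi)$ is within $\alpha\norm{\xi}$ of $z+\alpha R(z)$. Consequently,
    \[
        W(z^+)\leq W(\phi_\alpha z)+2\norm{z^+-\phi_\alpha z}\leq(4^{-\gamma\alpha}+4\alpha^2)W(z)+2\alpha\norm{\xi}.
    \]
    Since $\log4>4/3$, the coefficient of $W(z)$ is at most $1-\frac43\gamma\alpha+5\alpha^2\leq1-\gamma\alpha$.
\end{proof}

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{State Values and Policy Loss}

For $v\in\bR^\cS$ and $\pi\in\SD$, let
\[
    (Gv)(s,a):=\sum_{s'}p(s,a,s')\bigl(r(s,a,s')+v(s')\bigr)-J^\star,\qquad (F_\pi v)(s):=(Gv)(s,\pi(s)),\qquad Fv:=V_{Gv}.
\]
These maps are non-expansive and commute with adding constants. They satisfy $\bar HQ=GV_Q$ and $FV_Q=V_{\bar HQ}$. We have $F_\pi v\leq Fv$, with equality for some $\pi$, which we call \emph{greedy for $v$}. If $P^\pi$ is the transition matrix of $\pi$ on $\cS$, then $F_\pi v=F_\pi0+P^\pi v$ and $\norm{F_\pi0}\leq1$.

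We need two facts about this chain. First, the Ces\`aro limit $\bar P^\pi$ of the powers of $P^\pi$ is a stochastic matrix whose row $s$ is supported on the states accessible from $s$. Since $\bar P^\pi P^\pi=\bar P^\pi$,
\begin{equation}
    J(\pi,\cdot)-J^\star=\bar P^\pi F_\pi0=\bar P^\pi(F_\pi v-v)\qquad\text{for all }v\in\bR^\cS.
    \label{eq:gain}
\end{equation}
Second, if $u\leq P^\pi u+\rho$ outside a set $U$, then $u(S_{k\wedge\tau_U})+\rho\,(k\wedge\tau_U)$ is a submartingale. Letting $k\to\infty$ gives
\begin{equation}
    u(s)\leq\max_Uu+\rho\,\bE_s^\pi[\tau_U]\qquad\text{whenever }\bE_s^\pi[\tau_U]<\infty.
    \label{eq:stop}
\end{equation}

Identity \eqref{eq:gain} yields the usual bound on the policy loss. Take $v=V_Q$. Every $\pi$ satisfies $F_\pi v-v\leq\max R(Q)$, and choosing $\pi$ optimal shows that $\max R(Q)\geq0$. Also $F_{\pi_Q}v-v\geq\min R(Q)$, so
\[
    J^\star-J(\pi_Q,s)\leq-\min R(Q)\leq\spn{R(Q)}=\spn{Q-HQ}.
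\]
As $\Delta_n$ is either zero or at least $\gap$, this and \eqref{eq:res} give
\begin{equation}
    \gap\Delta_n\leq\Delta_n^2\leq\spn{Q_n-HQ_n}^2\leq16\,\cE(Q_n)^2.
    \label{eq:loss}
\end{equation}

\subsection{Span and Sampling Noise}

\begin{lemma}\label{lem:span}
    If $\norm{Fv-v}\leq\rho$, then $\spn{v}\leq3D(1+\rho)$.
\end{lemma}

\begin{proof}
    Let $s_+$ maximize $v$ on $\cS_{\rm c}$, and put $\ell:=D(1+\rho)$. A policy $\pi$ greedy for $v$ satisfies $v\leq P^\pi v+1+\rho$, so \eqref{eq:stop} with $U=\cS_{\rm c}$ gives $v\leq v(s_+)+\ell$. Every $\pi\in\SD$ satisfies $-v\leq P^\pi(-v)+1+\rho$. Applying \eqref{eq:stop} with $U=\{s_+\}$ and a fastest policy gives $v\geq v(s_+)-\ell$ on $\cS_{\rm c}$. Applying it once more with $U=\cS_{\rm c}$ gives $v\geq v(s_+)-2\ell$ everywhere.
\end{proof}

In particular, $\spn{V_q}\leq3D$ for $q\in\fix(\bar H)$, and hence $\spn{V_Q}\leq3D+2\cE(Q)$ for every $Q$. Each entry of $M_n$ is the deviation of $r(s,a,Y^n_{s,a})+V_{Q_{n-1}}(Y^n_{s,a})$ from its conditional mean. Therefore
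\begin{equation}
    \norm{M_n}\leq\sigma+2\cE(Q_{n-1}),\qquad\sigma:=1+3D.
    \label{eq:noise}
\end{equation}

\subsection{Linear Regularity}

\begin{proposition}\label{prop:regular}
    For every $Q\in\bR^{\cS\times\cA}$, $\cE(Q)\leq K\norm{R(Q)}$.
\end{proposition}

\begin{proof}
    Put $\rho:=\norm{R(Q)}$ and $v:=V_Q$, so that $\norm{Fv-v}\leq\rho$. It suffices to find $h$ with $Fh=h$ and $\norm{h-v}\leq(K-1)\rho$. Indeed, then $Gh\in\fix(\bar H)$ and $\norm{Q-Gh}\leq\rho+\norm{Gv-Gh}\leq K\rho$.

    \emph{Case 1: $\rho\geq\gap$.} Take $h=V_q$ for any $q\in\fix(\bar H)$, and add a constant to $h$ so that $\norm{h-v}=\frac12\spn{h-v}$. By Lemma~\ref{lem:span}, this is at most $3D(1+\rho)\leq3D(1+1/\gap)\rho\leq(K-1)\rho$.

    \emph{Case 2: $\rho<\gap$.} For $\delta>0$, let $h_\delta$ be the fixed point of the contraction $h\mapsto(Fh+\delta v)/(1+\delta)$. Writing $u:=h_\delta-v$, we have
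    \[
        Fh_\delta-h_\delta=\delta u,\qquad(1+\delta)u=(Fh_\delta-Fv)+(Fv-v).
    \]
    Let $\pi$ be greedy for $v$ and $\pi'$ greedy for $h_\delta$. Then $P^\pi u\leq Fh_\delta-Fv\leq P^{\pi'}u$, so
    \begin{equation}
        P^\pi u-\rho\leq(1+\delta)u\leq P^{\pi'}u+\rho.
        \label{eq:sandwich}
    \end{equation}
    Taking norms gives $\delta\norm{u}\leq\rho$. Thus both $\norm{Fv-v}$ and $\norm{Fh_\delta-h_\delta}$ are less than $\gap$, and \eqref{eq:gain} shows that $\pi$ and $\pi'$ are optimal. Using \eqref{eq:gain} again, now at $h_\delta$ for both policies,
    \[
        \delta\bar P^{\pi'}u=\bar P^{\pi'}(F_{\pi'}h_\delta-h_\delta)=0,\qquad
        \delta\bar P^{\pi}u\geq\bar P^{\pi}(F_{\pi}h_\delta-h_\delta)=0.
    \]
    Hence, from every state, the set $\{u\leq0\}$ is accessible under $\pi'$ and the set $\{u\geq0\}$ is accessible under $\pi$. Each is therefore hit almost surely under its policy, in mean time at most $\cT$.

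    By \eqref{eq:sandwich}, $u\leq P^{\pi'}u+\rho$ outside the first set, and $-u\leq P^\pi(-u)+\rho$ outside the second. Two applications of \eqref{eq:stop} give $\norm{h_\delta-v}=\norm{u}\leq\cT\rho\leq(K-1)\rho$. Since $\norm{Fh_\delta-h_\delta}\leq\delta\cT\rho$, any limit point of $h_\delta$ as $\delta\downarrow0$ is the required $h$.
\end{proof}

\subsection{Proofs of the Rates and Sample Complexity}
\label{subsec:rates}

Let $m:=2\log(2|\cS||\cA|)\geq2$ and $\nu:=em$. The $\ell^m$ norm on $\bR^{\cS\times\cA}$ satisfies $\norm{x}^2\leq\norm{x}_m^2\leq e\norm{x}^2$. Its square $N(x):=\norm{x}_m^2$ is differentiable and obeys
\[
    N(x+y)\leq N(x)+\langle\nabla N(x),y\rangle+(m-1)N(y);
\]
see~\cite[Lemma 5.7 and Example 5.11]{beck}. So, for fixed $x$ and a centered random vector $M$,
\begin{equation}
    \bE N(x+M)\leq N(x)+\nu\,\bE\norm{M}^2.
    \label{eq:smooth}
\end{equation}

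\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
    The definition of $C_1$ gives $C_2:=C_1/16\geq32\nu\sigma^2/\gamma^2$. By concavity of $t^a$, we have $1/\alpha_{n+1}-1/\alpha_n\leq1/(cK_0^{1-a})$. Hence \eqref{eq:steps} implies, for $n\geq1$,
    \begin{equation}
        \alpha_n\leq\frac{\gamma^2}{96\nu}\leq\frac{\gamma}{15},\qquad\alpha_n-\alpha_{n+1}\leq\frac\gamma4\alpha_n^2.
        \label{eq:steps2}
    \end{equation}

    Define $\xi_0:=0$ and
    \[
        \xi_n:=(1-\alpha_n)\xi_{n-1}+\alpha_nM_n,\qquad z_n:=Q_n-\xi_n,\qquad\Psi_n:=W(z_n)^2+\frac4\gamma N(\xi_n).
    \]
    Lemma~\ref{lem:lyap} applies by Proposition~\ref{prop:regular}. It gives $\Psi_0\leq4\cE(Q_0)^2$ and, with the Cauchy--Schwarz inequality,
    \begin{equation}
        \cE(Q_n)^2\leq\bigl(W(z_n)+\norm{\xi_n}\bigr)^2\leq\Bigl(1+\frac\gamma4\Bigr)\Psi_n\leq\frac32\Psi_n.
        \label{eq:dominate}
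    \end{equation}

    Fix $n\geq1$ and write $\alpha:=\alpha_n$. By \eqref{eq:sa}, $z_n$ equals $(1-\alpha)z_{n-1}+\alpha\bar H(z_{n-1}+\xi_{n-1})$ plus a constant, which does not affect $W$. Lemma~\ref{lem:lyap} and convexity of the square give
    \[
        W(z_n)^2\leq\Bigl((1-\gamma\alpha)W(z_{n-1})+\gamma\alpha\,\frac{2\norm{\xi_{n-1}}}{\gamma}\Bigr)^2\leq(1-\gamma\alpha)W(z_{n-1})^2+\frac{4\alpha}\gamma N(\xi_{n-1}).
    \]
    By \eqref{eq:noise} and \eqref{eq:dominate}, $\norm{M_n}^2\leq2\sigma^2+12\Psi_{n-1}$. So \eqref{eq:smooth} gives
    \[
        \bE[N(\xi_n)\mid\cF_{n-1}]\leq(1-\alpha)^2N(\xi_{n-1})+\nu\alpha^2(2\sigma^2+12\Psi_{n-1}).
    \]
    Add $4/\gamma$ times this inequality to the preceding one. Using $\alpha+(1-\alpha)^2\leq1-\gamma\alpha$, and then the first part of \eqref{eq:steps2}, we obtain
    \[
        \bE\Psi_n\leq\Bigl(1-\gamma\alpha+\frac{48\nu\alpha^2}{\gamma}\Bigr)\bE\Psi_{n-1}+\frac{8\nu\sigma^2\alpha^2}\gamma
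        \leq\Bigl(1-\frac{\gamma\alpha}2\Bigr)\bE\Psi_{n-1}+\frac\gamma4C_2\alpha^2.
    \]
    By the second part of \eqref{eq:steps2}, this implies
    \[
        \bE\Psi_n-C_2\alpha_{n+1}\leq\Bigl(1-\frac{\gamma\alpha_n}2\Bigr)\bigl(\bE\Psi_{n-1}-C_2\alpha_n\bigr).
    \]
    Iterating, we find for all $n\geq0$ that
    \[
        \bE\Psi_n\leq4\cE(Q_0)^2\exp\Bigl(-\frac\gamma2\sum_{k=1}^n\alpha_k\Bigr)+C_2\alpha_{n+1}.
    \]
    By \eqref{eq:loss} and \eqref{eq:dominate}, $\gap\Delta_n\leq\spn{Q_n-HQ_n}^2\leq24\Psi_n$. Since $24C_2\leq2C_1$, this proves \eqref{eq:main}.

    For (i), $cK_0^{1-a}\to\infty$ and $\alpha_1\to0$ as $K_0\to\infty$. Also, $\sum_{k\leq n}\alpha_k\geq n\alpha_n$, which grows like $n^{1-a}$, so the exponential term in \eqref{eq:main} is $O(n^{-a})$. For (ii), use $\sum_{k\leq n}\alpha_k\geq c\log\frac{n+K_0+1}{K_0+1}$ and $c/(64K^2)=4$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sample}}]
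    Replacing the exponent $4$ by $1$ in (ii) gives the condition on $n$. Here \eqref{eq:steps} reduces to $K_0+1\geq2^6C_1c$, and the order of $C_1c$ is read off from the definitions. Finally, any $q\in\fix(\bar H)$ equals $GV_q$, so $\spn{q}\leq1+3D$. Adding the best constant to $q$ gives $\cE(Q_0)\leq\frac12\spn{Q_0-q}\leq\frac12(\spn{Q_0}+1+3D)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The $O(1/n)$ rate of synchronous RVI $Q$-learning follows from a maximum principle, a discounted approximation and a one-step drift inequality. The argument uses the convexity and monotonicity of the Bellman operator through \eqref{eq:convex}. It therefore bypasses, and does not reprove, the bound for general non-expansive maps that serves as an intermediate step in~\cite{kcsb}. We have not tried to improve the powers of $K$, and the asynchronous algorithm is outside the scope of this proof.

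\end{document}
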